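# Exponential Compilation Lower Bounds for Every Regular Parameterization of Hidden-Chain Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Compiling a naive Bayes classifier takes exponential space in the worst case, but only polynomial space once its probabilities are rounded to a fixed grid. We show that hidden variables can make the exponential cost unavoidable for *every* non-degenerate choice of parameters. Call a chain of binary hidden variables and features $\eta$-regular if its probabilities are at least $\eta$ and each variable depends on its parent by at least $\eta$. For fixed $\eta$, we prove two unconditional lower bounds on DNNF circuits, and hence on ordered decision graphs under every variable order.

First, if sufficiently many regular chains of length $\ell$ are attached to the class, the size is $2^{\Omega(\ell)}$ at every threshold that is not exponentially close to making the classifier constant. The rest of the network is arbitrary, provided its features are leaves with probabilities at least $\eta$. Second, testing a single regular chain on $n$ features against an observed Markov chain requires size $2^{\Omega(n)}$, when the prior, the threshold and the Markov probabilities lie in $[\eta,1-\eta]$. No rounding or retraining that preserves these conditions makes the classifiers compilable.

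## 1 Introduction

A Bayesian network classifier reaches its decisions by probabilistic inference, yet the decisions themselves form a Boolean function of the features. Once this function is compiled into a tractable circuit, one can explain individual decisions and verify global properties. Compilers have been developed for naive Bayes classifiers (Chan and Darwiche 2003), latent trees (Shih, Choi, and Darwiche 2018), arbitrary structures (Shih, Choi, and Darwiche 2019) and multi-class networks (Zhang and Darwiche 2026).

The guarantees for these compilers are exponential. For example, Shih, Choi, and Darwiche (2019) obtain decision graphs of size $O(2^{n/2})$ for *cluster classifiers*, whose $n$ features lie in branches separated by one binary variable. Their experiments produced graphs far below their bounds. This leaves a basic question: is exponential size a property of a few unlucky parameter values, or of the model itself?

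The closest lower bounds do not answer it. Hosaka et al. (1997) and de Colnet (2020) give threshold functions, and therefore naive Bayes classifiers, that need ordered decision graphs and DNNF circuits of size $2^{\Omega(\sqrt n)}$. Their weights are specially designed and have high precision. At fixed precision, threshold functions compile in polynomial time (Shi et al. 2020). Similarly, Fijalkow (2016) exhibits one particular probabilistic automaton that needs exponentially many deterministic states when its input is read in order.

We prove that for two natural families with hidden variables, *all* regular parameter values are hard.

- **Cluster classifiers (Theorem 1).** A constant number of regular hidden chains attached to the class forces size exponential in their length, unless the threshold is extreme. The constant depends on $\eta$. For a tree consisting of just these chains, the bound is $2^{\Omega(n)}$.
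- **Hidden Markov classifiers (Theorem 2 and Corollary 1).** Testing a regular two-state hidden Markov model against an observed Markov chain forces size $2^{\Omega(n)}$, when the prior, threshold and Markov probabilities are bounded away from 0 and 1.

Neither result assumes that the parameters are generic, random or equal along the chain. They may be one-digit decimals or arbitrary reals. Both results hold for unstructured DNNF, and for circuits that may err exponentially close to the threshold. We make no attempt to optimize the constants, which depend on $\eta$.

Section 2 gives the definitions. Sections 3 and 4 develop the tools, and Section 5 states the lower bounds. Section 6 examines an example and the limits of the results, and Section 7 concludes. Proofs are in the Appendix.

## 2 Background

### Bayesian Network Classifiers

The class $C$ and the features $X_1,\dots,X_n$ are binary. The class prior and the threshold $T$ lie strictly between 0 and 1. The *score* of an instance $\mathbf x$ is
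$$g(\mathbf x)=\ln\frac{\Pr(C=1,\mathbf x)}{\Pr(C=0,\mathbf x)}-\ln\frac{T}{1-T},$$
and the decision is 1 iff $g(\mathbf x)\ge0$. The *reach* of the classifier is $\min\{\max g,\ \max(-g)\}$. It measures how far the threshold can move, in log-odds, before the classifier becomes constant.

### Hidden Chains

**Definition 1.** A *chain* of length $\ell$ is a path $H_1\to\dots\to H_\ell$ of binary hidden variables, where each $H_i$ is the only parent of a leaf feature $X_i$. It is *attached to the class* if the only other edge touching it is $C\to H_1$. It is *$\eta$-regular* if all entries of its conditional probability tables (CPTs) are at least $\eta$, and the two rows of each CPT with a parent differ by at least $\eta$.

Throughout, $0<\eta\le1/3$ is fixed and asymptotic notation may depend on it.

**Definition 2.** In an *$\eta$-regular hidden Markov classifier*, the features given $C=1$ are distributed as those of an $\eta$-regular chain in which $H_1$ is a root. Given $C=0$, they form a first-order Markov chain whose initial and transition probabilities are at least $\eta$.

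This is a Bayesian network classifier of treewidth at most three. It includes the case in which the features are independent given $C=0$.

### Decision Graphs and Circuits

A *DNNF* is a circuit of binary AND and OR gates over literals and constants, in which the inputs of each AND gate share no variables (Darwiche 2001). Its size is its number of gates. Fixing variables does not increase the size. An ordered decision diagram (ODD) with $s$ nodes yields a DNNF of size $O(s)$. The OR-decomposable circuits of Zhang and Darwiche (2026) are negations of DNNFs.

A circuit is *$k$-faithful* if it gives the classifier's decision on every instance with $|g(\mathbf x)|\ge2^{-k}$. An exact compilation is $k$-faithful for every $k$.

Given a partition $(U,V)$ of the variables, a *rectangle* is a set of assignments that contains $(u,v')$ whenever it contains $(u,v)$ and $(u',v')$. It is *balanced* if each side has at least a third of the variables. The models of a DNNF of size $s$ are a union of at most $s$ balanced rectangles, possibly with different partitions (Bova et al. 2016).

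## 3 Message Cascades

We first describe how the messages along a chain depend on its features. Put
$$b=\ln(1/\eta),\qquad J=[-b,b],\qquad \rho=\eta^3/4,\qquad \bar\rho=1-\eta^3 .$$

**Definition 3.** A *step* is a pair of maps $f_x(z)=\varphi(z+e(x))$, for $x\in\{0,1\}$, where
$$\varphi(y)=\ln\frac{\alpha e^y+\beta}{\alpha' e^y+\beta'},\qquad \alpha,\beta,\alpha',\beta'\in[\eta,1],\qquad \alpha\beta'-\alpha'\beta\ge\eta,$$
and where $|e(x)|\le b$ and $e(1)-e(0)\ge4\eta$. A *cascade* is a sequence of steps together with a *seed* in $J$. A word $w=w_1\cdots w_i$ selects the map $\Phi_w=f_{1,w_1}\circ\dots\circ f_{i,w_i}$. The *scale* $s(w)$ is the length of $\Phi_w(J)$. The *value* $\Lambda(x)$ of a full word $x$ is $\Phi_x(\text{seed})$.

A regular chain gives two cascades. Let $\theta_i$ and $\theta_i'$ be the probabilities of $H_i=1$ when its parent is 1 and 0, respectively. Relabel states so that $\theta_i>\theta_i'$ and $X_i=1$ favors $H_i=1$. This does not affect circuit size. Define
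$$e_i(x)=\ln\frac{\Pr(X_i=x\mid H_i=1)}{\Pr(X_i=x\mid H_i=0)},\qquad z_i=\ln\frac{\Pr(x_{>i}\mid H_i=1)}{\Pr(x_{>i}\mid H_i=0)}.$$
Let $\pi_i$ be the log-odds of $H_i=1$ given $x_{<i}$ and a fixed class.

- The *backward* message $z_{i-1}$ arises from $z_i$ by a step with coefficients $(\theta_i,1-\theta_i,\theta_i',1-\theta_i')$. So $z_i$ is the value of a cascade on the word $x_{i+1}x_{i+2}\cdots$.
- The *forward* message $\pi_i$ arises from $\pi_{i-1}$ by a step with coefficients $(\theta_i,\theta_i',1-\theta_i,1-\theta_i')$. So $\pi_i$ is the value of a cascade on the reversed word $x_{i-1}x_{i-2}\cdots$.

Every step maps $J$ into $J$. Hence all words with prefix $w$ have their values in the interval $\Phi_w(J)$.

**Lemma 1.** *There are integers $D,G\ge2$, depending only on $\eta$, such that every cascade has the following properties.*

*(a) We have $s(w)\ge\rho^{|w|}$ and $s(ww')\le D\bar\rho^{\,|w'|}s(w)$. For a bit $x$, we have $s(w)/D\le s(wx)\le s(w)$.*

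*(b) Changing the bit after a prefix $w$ from 0 to 1 raises the value by between $s(w)/D$ and $s(w)$.*

*(c) Call a set of positions* sparse *if any two are at least $G$ apart. Suppose two distinct words differ only on a sparse set, and let $w$ be their longest common prefix. The word that continues with 1 has the larger value, by at least $s(w)/(2D)$.*

The values of one cascade may form a Cantor-like set with large gaps. The next two lemmas show that adding a constant number of cascades spreads the values out and closes the gaps. They are finite analogues of known results on convolutions of fractal measures (Rossi and Shmerkin 2020) and on sums of Cantor sets (Astels 2000).

**Lemma 2.** *For each $\varepsilon\in(0,1)$ there is an integer $q=q(\eta,\varepsilon)$ with the following property. Let $0<h\le1$. Take $q$ cascades, each with a fixed prefix of scale in $[r/D,r]$. Suppose that on every completion the scale falls to $hr$ or less before the last bit. If the remaining bits are independent and uniform, the sum of the values lies in any given interval of length $hr$ with probability $O_\varepsilon(h^{1-\varepsilon})$.*

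By Lemma 1(a), $O(1+\log(1/h))$ remaining bits suffice for the length condition.

**Lemma 3.** *Take $m_1=D^2+1$ cascades of length at least $\ell$. Every number between the least and the greatest sum of their values is within $O(\bar\rho^{\,\ell})$ of such a sum.*

## 4 Hard Sums

Both lower bounds restrict the classifier to a sum $S=S_1+\dots+S_M$ of functions on disjoint *blocks* of variables. Block $j$ has $L_j$ variables and a designated set of *admissible* words. For a partition $(U,V)$ of a block, the *mixed difference* of two words $(u,v)$ and $(u',v')$ is
$$S_j(u,v)+S_j(u',v')-S_j(u,v')-S_j(u',v).$$
A *$\delta$-coloring* colors the admissible words so that any two distinct words of the same color have mixed difference at least $6\delta$.

**Lemma 4.** *For all positive integers $a,m$ there are $M$ and $N_0$ such that the following holds for $N\ge N_0$ and $\delta>0$. Suppose that $M$ blocks satisfy these conditions.*

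*(C1) Each block has $N/a\le L_j\le aN$. At least a $1/(aN)$ fraction of its words are admissible, and the values of $S_j$ lie in an interval of length $2^N\delta$.*

*(C2) For any $m$ blocks and any interval of length $3\delta$, at most a $2^{-2N/3}$ fraction of their joint words are admissible in each block and have their sum in the interval.*

*(C3) Every partition of block $j$ with more than $\min\{N/(20m),\,L_j/6\}$ variables on each side has a $\delta$-coloring with at most $2^{L_j-N/a}$ colors.*

*Then there is a number $\tau$, within $2\delta$ of a value of $S$, such that every DNNF that accepts when $S\ge\tau+\delta$ and rejects when $S\le\tau-\delta$ has size at least $2^{N/5}$.*

The lemma considers the words just above the threshold. If a rectangle keeps most blocks nearly whole, its near-threshold words must agree closely on two partial sums, and (C2) makes such words rare. If it divides many blocks, it contains at most one near-threshold word of each color pattern, and (C3) applies.

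## 5 From Regular Chains to Large Circuits

We now state the main results, beginning with cluster classifiers.

**Theorem 1.** *For every $\eta$ there are $m_0$, $k_0$ and $c>0$ with the following property. Let a classifier have at least $m_0$ disjoint $\eta$-regular chains of length at least $\ell$ attached to its class. Let its other features be leaves with CPT entries at least $\eta$. The network is otherwise arbitrary. If $k_0\le k\le\ell$ and the reach is at least $2^{-ck}$, then every DNNF that is $k$-faithful, or whose negation is, has size at least $2^{ck}$.*

For the tree with exactly $m_0$ chains of length $\ell$, taking $k=\ell$ gives size $2^{\Omega(n)}$. This tree is a cluster classifier, with the class as the splitting variable. The $O(2^{n/2})$ bound of Shih, Choi, and Darwiche (2019) is therefore optimal up to the constant in the exponent, *for each regular parameterization separately*. The only excluded thresholds lie outside the range of the posterior or exponentially close to its ends.

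The source of hardness is that the maps $\Phi_w$ are nonlinear, in a way that no regular parameters can cancel. The logarithmic derivative of $\Phi_w'$ is determined by the forward messages after $w$. Lemma 1 separates these messages as well, which gives the colorings in (C3). Bourgain and Dyatlov (2017) exploit the same nonlinearity of Möbius maps to prove Fourier decay. Our coloring by a difference of ranks is a discrete form of Minty's (1962) parameterization of monotone sets.

In Theorem 1, features deep in a chain have little influence on the score. The next theorem needs only one chain, and allows every feature to have substantial influence.

**Theorem 2.** *For every $\eta$ there are $k_0$ and $c>0$ with the following property. If an $\eta$-regular hidden Markov classifier has reach at least $k\ge k_0$, then every DNNF that is $k$-faithful, or whose negation is, has size at least $2^{ck}$.*

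**Corollary 1.** *An $\eta$-regular hidden Markov classifier whose class prior and threshold lie in $[\eta,1-\eta]$ has reach $\Omega(n)$ for large $n$. Every DNNF for its decision function, or for the negation, has size $2^{\Omega(n)}$.*

Here condition (C2) comes from a Fourier estimate for the interaction between forward and backward messages. The estimate is a form of the fractal uncertainty principle (Dyatlov and Jin 2018). We derive it from Lemma 2, in the spirit of the additive-energy approach of Cladek and Tao (2021).

## 6 Case Study: Rounding and Its Limits

Consider a hidden state that starts uniformly, persists with probability $3/4$, and is reported correctly by each feature with probability $3/4$. We wish to distinguish this source from fair coin flips, with equal priors and threshold $1/2$. Every probability in this model is a multiple of $1/4$. Corollary 1 shows that its decision function needs DNNFs of size $2^{\Omega(n)}$. The same holds after any sufficiently small change to the probabilities of the chain, made independently at each position.

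Compare a naive Bayes classifier whose probabilities are positive multiples of $1/q$. Every partial sum of its log-likelihood ratios is an integer combination of $\ln2,\dots,\ln q$ with coefficients $O(n)$. It therefore has an exact ODD of size $n^{O(q)}$.

The number of chains in Theorem 1 must grow as $\eta$ decreases. Take an odd number $m$ of chains, a uniform prior and threshold $1/2$. Let every variable copy its parent with probability $0.9$, except that each $H_2$ does so with probability $(1+\eta)/2$. Features after the first affect the contribution of a chain by only $O(\eta)$, with an absolute constant. When $m\eta$ is small, the decision is the majority of the $m$ first features.

Our results also leave room for coarse approximation. Rounding *messages*, rather than parameters, gives the following simple bound. Related constructions appear in Rabin (1963) and Chubarian and Turán (2020).

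**Theorem 3.** *An $\eta$-regular hidden Markov classifier has a $k$-faithful ODD of size $O(n^6 4^k)$ for every $k\ge0$. So does a classifier consisting only of $\eta$-regular chains attached to the class.*

Thus, for these two families, whenever $k\ge\log_2n$ and Theorem 1 or 2 applies, the smallest $k$-faithful ODD and DNNF both have size $2^{\Theta(k)}$.

## 7 Conclusion

We identified two families of low-treewidth classifiers for which exact compilation requires exponential size at every regular parameterization and every non-extreme threshold. Changing the variable order, moving from ODDs to DNNFs, and quantizing the parameters within the regular region all fail to remove this cost. A small circuit must give up accuracy near the threshold. We have not treated chains with more than two hidden states, or tests between two hidden Markov models.

## A Proofs

We use two published inequalities.

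*Esseen's inequality* (Esseen 1966). A real random variable $Y$ lies in any given interval of length $h$ with probability at most an absolute constant times $h\int_{|\xi|\le1/h}|\mathbb E e^{\mathrm i\xi Y}|\,d\xi$.

*The double large sieve* (Bombieri and Iwaniec 1986). Let $(P,\omega_1)$ and $(W,\omega_2)$ be independent, finitely valued random pairs. Suppose $P,W\in[-q,q]$ and $|\omega_1|,|\omega_2|\le1$. For $|\lambda|\ge1$, let $Q(Y)$ be the largest probability that $Y$ lies in an interval of length $1/|\lambda|$. Then
$$|\mathbb E\,\omega_1\omega_2e^{\mathrm i\lambda PW}|^2=O_q\big(|\lambda|\,Q(P)\,Q(W)\big).$$

Write $\sigma(y)=1/(1+e^{-y})$. Note that $\sigma'\ge\rho$ on $[-3b,3b]$.

**Proof of Lemma 1.** For $|y|\le2b$,
$$\varphi'(y)=\frac{(\alpha\beta'-\alpha'\beta)e^y}{(\alpha e^y+\beta)(\alpha'e^y+\beta')}=\sigma\Big(y+\ln\frac\alpha\beta\Big)-\sigma\Big(y+\ln\frac{\alpha'}{\beta'}\Big).$$
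The first expression is at least $\rho$, and the second is at most $1-2\sigma(-3b)\le\bar\rho$. Hence $\rho^{|w|}\le\Phi_w'\le\bar\rho^{\,|w|}$ on $J$.

For nonempty $w$, the map $\Phi_w$ is again the logarithm of a ratio of positive affine functions of $e^z$. So, for some $p^1$ and $p^0$,
$$\Phi_w'(z)=\sigma(z+p^1)-\sigma(z+p^0),\qquad (\ln\Phi_w')'(z)=1-\sigma(z+p^1)-\sigma(z+p^0).\tag{1}$$
The last quantity has absolute value at most 1. Thus $\Phi_w'$ is within a factor $\eta^{-2}$ of $s(w)/(2b)$ throughout $J$. Parts (a) and (b) follow from the chain rule and $e(1)-e(0)\ge4\eta$.

For (c), let $x$ continue with 0 and $x'$ with 1. Obtain $x''$ from $x$ by changing that bit to 1. By (b), $\Lambda(x'')-\Lambda(x)\ge s(w)/D$. The words $x''$ and $x'$ are equal or share the $G$ bits after $w$, so their values differ by at most $D\bar\rho^{\,G}s(w)$. Choose $G$ so that this is at most $s(w)/(2D)$. □

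**Proof of Lemma 2.** Consider one cascade and a frequency with $1/r\le|\xi|\le1/(hr)$. Extend its prefix to the first word $w$ with $s(w)\le1/|\xi|$. Then $s(w)\ge1/(D|\xi|)$. Pair the completions by flipping the bit after $w$. By Lemma 1(b), the paired values of $\xi\Lambda$ differ by between $D^{-2}$ and 1. Hence
$$|\mathbb Ee^{\mathrm i\xi\Lambda}|\le\kappa:=\cos\big(1/(2D^2)\big)<1.$$

Let $A=\kappa^{-q}$. If $h\le1/A$, Esseen's inequality shows that the sum lies in any given interval of length $(2q+1)r/A$ with probability $O(q/A)$. Choose $q$ so large that this is at most $A^{\varepsilon-1}$ and that $A>D$.

We show by induction on $j$ that, when $A^{-j}\ge h$, an interval $I$ of length $rA^{-j}$ has probability at most $A^{(\varepsilon-1)j}$. The case $j=0$ is trivial. For $j\ge1$, reveal each word until its scale is first at most $r/A$. All sums consistent with the revealed bits lie in an interval of length $qr/A$.

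If that interval meets $I$, the sum certainly lies within $qr/A$ of $I$. This has probability at most $A^{\varepsilon-1}$. Given the revealed bits, the induction hypothesis applies with $r/A$ and $Ah$ in place of $r$ and $h$. This proves the claim. Taking $j=\lfloor\log_A(1/h)\rfloor$ proves the lemma. □

**Proof of Lemma 3.** We grow a prefix in each cascade, starting from empty prefixes. We maintain two invariants: the scales are within a factor $D$ of each other, and the target lies between the least and greatest sums of completions.

Extend a prefix of largest scale $R$ by one bit. By Lemma 1(a), either choice preserves the first invariant. By Lemma 1(b), choosing 0 keeps the least sum, and choosing 1 keeps the greatest sum while raising the least by at most $R$. Each other cascade has a range of values at least $R/D^2$, so together they have range at least $R$. The two resulting intervals therefore cover the previous one, and some choice preserves the second invariant.

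Stop when one word is complete. All scales are then $O(\bar\rho^{\,\ell})$, so any completion has the required sum. □

**Proof of Lemma 4.** Take $M>6a^2(m+2a)$. By (C1), some interval $[\tau+\delta,\tau+2\delta]$ contains the sums of a set $\mathcal T$ of admissible joint words of density at least
$$(aN)^{-M}\,2^{-N}/M.\tag{2}$$
The DNNF accepts all of $\mathcal T$, and every accepted word has $S>\tau-\delta$. Let $\mathcal R$ be a balanced rectangle of accepted words, with partition $(U,V)$. We show that $\mathcal R\cap\mathcal T$ has density at most $2^{-37N/30}$.

If $(u,v)$ and $(u',v')$ lie in $\mathcal R\cap\mathcal T$, then $(u',v)$ and $(u,v')$ are accepted. Consequently
$$S(u,v)-S(u',v)<3\delta,\qquad S(u,v)-S(u,v')<3\delta,\tag{3}$$
and the mixed difference of $S$ on the two words is less than $6\delta$. Call a block *divided* if its partition meets the hypothesis of (C3).

*Case 1: at least $2a$ blocks are divided.* Select $2a$ of them. Fix their colors, and fix the words of all other blocks. Two distinct admissible words with these data have mixed difference at least $6\delta$, because mixed differences add over blocks. So at most one of them lies in $\mathcal R\cap\mathcal T$. The density is at most $(2^{-N/a})^{2a}=2^{-2N}$.

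*Case 2: fewer than $2a$ blocks are divided.* Each other block is *owned* by one side, which contains all but at most $\min\{N/(20m),L_j/6\}$ of its variables. Each side owns at least $m$ blocks. Otherwise it would contain at most
$$(m+2a)aN+\tfrac16\textstyle\sum_jL_j<\tfrac13\sum_jL_j$$
variables, contradicting balance.

Select $m$ blocks owned by each side. Fix every variable except those of the selected blocks that belong to their owners. By (3), among the remaining words of $\mathcal R\cap\mathcal T$, the sum over the selected $U$-blocks lies in an interval of length $3\delta$. At most $N/20$ variables of these blocks were fixed. So (C2) leaves at most a $2^{-2N/3+N/20}$ fraction of the assignments to their free variables. The same holds for $V$. The density is at most $2^{-4N/3+N/10}=2^{-37N/30}$.

Comparing with (2), a cover needs at least $2^{7N/30}/(M(aN)^M)$ rectangles. This exceeds $2^{N/5}$ for large $N$. □

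**Proof of Theorem 1.** A chain attached to the class adds $\Lambda=z_0$, the value of its backward cascade, to the score. Flipping any feature changes the score by at most $2b$. Exchanging the two classes preserves the hypotheses and negates the score, so it suffices to treat $k$-faithful DNNFs.

We first build blocks for Lemma 4, and then move the threshold to the value $\tau$ that it provides.

*The blocks.* Let $N$ be large. Suppose chain $j$ has a fixed prefix $w_j$ of scale in $[r/D,r]$, followed by a sufficiently large constant times $N$ further features. Set
$$\delta=r2^{-N},\qquad r'=r2^{-0.9N}.$$
Read uniform bits after $w_j$ until the scale is first at most $r'$. By Lemma 1(a), the number of bits read lies in $[N/K_1,K_1N]$ for a constant $K_1$. Let $L_j$ be its most likely value.

Block $j$ consists of the $L_j$ features after $w_j$. A word is admissible if the reading stops exactly at its end. Set all later features of the chain to 0, and let $S_j$ be the resulting value. Condition (C1) holds for any $a\ge K_1$.

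For (C2), take $m=q(\eta,1/5)$. For an admissible word, replacing the trailing zeros by uniform bits changes the value by at most $r'$. Lemma 2, with $h=(2m+3)2^{-0.9N}$, therefore bounds the fraction in (C2) by $O(2^{-0.72N})\le2^{-2N/3}$.

*The coloring.* Choose a constant $K\ge3$ such that
$$4b\bar\rho^{\,(K-1)d}<\rho^{2d}/(4D)\quad\text{for all }d\ge1.$$
Let $t=\lfloor\varepsilon N\rfloor$, $d=2Gt$ and $\zeta=\rho^{3d+1}/(8D^2)$. Choose the constant $\varepsilon>0$ so small that, for large $N$,
$$(K+1)d\le\min\{N/(20m),L_j/6\},\qquad \zeta r'/(2D)\ge6\delta.$$
Call positions $1,\dots,d$ of the block its *top*, positions $d+1,\dots,Kd$ its *middle*, and the rest its *bottom*.

Take a partition as in (C3). One side, say $U$, has at least $Gt$ top positions. The other side has more than $(K+1)d$ positions, hence at least $Gt$ in the bottom. From each of these lists take the first position and every $G$-th one after it, $t$ in all. The two selected sets are sparse, and position $d$ is not selected.

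A *fiber* is an assignment to the unselected positions. Within a fiber, let $u$ and $v$ assign the selected top and bottom positions. Then
$$S_j(u,v)=\Phi_u(z_v).$$
Here $\Phi_u$ is the map of $w_j$ followed by the top word, and $z_v$ is the backward message at the end of the top. Every $z_v$ lies in $I=\Phi_{\rm mid}(J)$, where $\Phi_{\rm mid}$ is the composition of the middle steps.

In formula (1) for $\Phi_u$, the number $p_u^i$ is the log-odds of the last top hidden variable, given $C=i$ and the chain's features up to that point. It equals a forward message plus the fixed term $e(x_d)$. Apply Lemma 1(a) and (c) to the forward cascades. For $u\ne u'$, the differences $p^1_u-p^1_{u'}$ and $p^0_u-p^0_{u'}$ have the same sign, and each has magnitude at least $\rho^d/(2D)$.

By (1), the function $\ln\Phi_u'-\ln\Phi_{u'}'$ is therefore monotone on $J$, with slope of magnitude at least $\rho^{d+1}/D$. The set on which its absolute value is at most $\zeta$ is an interval of length at most $\rho^{2d}/(4D)$. This interval does not depend on the middle word.

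Call a fiber *bad* if $I$ meets this interval for some pair $u\ne u'$. For a given pair, this requires $\Phi_{\rm mid}(0)$ to lie in a prescribed interval of length less than $\rho^{2d}/(2D)$, by the choice of $K$. Take $3t$ sparse positions among the first $2d$ middle positions. By Lemma 1(c), varying them gives $2^{3t}$ values of $\Phi_{\rm mid}(0)$ at mutual distance at least $\rho^{2d}/(2D)$. A union bound over the pairs shows that at most a $2^{-t}$ fraction of fibers are bad.

In a good fiber, order the words $u$ by their derivatives on $I$, and the words $v$ by $z_v$. If $u<u'$, then $\Phi_{u'}'\ge(1+\zeta)\Phi_u'$ on $I$. If also $v<v'$ and $(u,v)$ is admissible, the mixed difference is
$$\int_{z_v}^{z_{v'}}(\Phi_{u'}'-\Phi_u')\ \ge\ \zeta\big(S_j(u,v')-S_j(u,v)\big)\ \ge\ \frac{\zeta r'}{2D}\ \ge\ 6\delta.$$
The middle inequality is Lemma 1(c), since every proper prefix of an admissible word has scale greater than $r'$.

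Color a word in a good fiber by its fiber and by $\operatorname{rank}(u)-\operatorname{rank}(v)$. Distinct words of the same color are ordered in the same way in both coordinates. Give each word in a bad fiber its own color. This is a $\delta$-coloring with at most $3\cdot2^{L_j-t}$ colors.

Thus (C3) holds for a constant $a$. Both $a$ and $m$ depend only on $\eta$. Let $M$ be given by Lemma 4.

*The threshold.* Put $m_0=M+m_1$. Use $M$ chains for the blocks and $m_1$ chains as *controls*. Write $g=\Gamma(y)+Y$, where $Y$ is the sum of the control values and $y$ assigns all other features. Let $Y^-$ and $Y^+$ be the extremes of $Y$, and let $\mu=2^{-ck}$.

The reach assumption gives one assignment with $\Gamma\ge\mu-Y^+$ and another with $\Gamma\le-\mu-Y^-$. By Lemma 1(b), $Y^+-Y^-\ge2bm_1/D\ge2b+2\mu$. Walking between the two assignments, one feature at a time, we find $y$ with
$$-\Gamma(y)\in[Y^-+\mu,\ Y^+-\mu].$$

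Set $r=\mu/(2M)$ and $N=\lceil5ck\rceil$. In block chain $j$, let $w_j$ be the shortest prefix of $y$ with scale at most $r$. Its length is $O(ck)$, so the chains are long enough when $c$ is small. Lemma 4 gives $\tau$.

Let $\Sigma$ be the total value of the block chains under $y$. Then $|\tau-\Sigma|\le Mr+2\delta\le\mu$. Hence $\Sigma-\tau-\Gamma(y)$ lies in $[Y^-,Y^+]$. By Lemma 3, we can fix the controls so that $Y$ is within $O(\bar\rho^{\,\ell})$ of this number. Fix all features outside the block and control chains as in $y$. The score is now
$$g=S-\tau+O(\bar\rho^{\,\ell}).$$
We have $\delta\ge2^{-6ck}/(4M)$. For small $c$ and large $k_0$, this exceeds $2^{-k}$ plus the error term. The restricted DNNF thus meets the hypothesis of Lemma 4 and has size at least $2^{N/5}\ge2^{ck}$. □

**Proof of Theorem 2.** Flipping a feature changes the score by at most $3b$. Let $\psi(y)=\ln(1+e^y)$, so that $\psi'=\sigma$. Summing over $H_i$, and factoring the observed Markov chain at $X_i$, gives
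$$g(\mathbf x)=g_{\rm L}(x_1,\dots,x_i)+g_{\rm R}(x_i,\dots,x_n)+\psi\big(\pi_i+e_i(x_i)+z_i\big)\tag{4}$$
for suitable functions $g_{\rm L}$ and $g_{\rm R}$. For a segment $R$ of consecutive positions, let $S_R$ be the change in score from the all-zero instance when only the features in $R$ vary.

*Step 1: separated segments are almost additive.* Suppose $\mathbf x$ vanishes outside $q$ segments that are separated by gaps of at least $d$ positions. Then
$$\Big|g(\mathbf x)-g(\mathbf 0)-\sum_RS_R\Big|\le2bq\bar\rho^{\,d-1}.\tag{5}$$
Indeed, apply (4) at the first position $i$ of a gap. The following zeros confine $z_i$ to an interval of length $2b\bar\rho^{\,d-1}$. Since $0<\psi'<1$, the mixed difference across the gap is at most this length. Induction on $q$ gives (5).

*Step 2: Fourier decay.* There are constants $K_1\ge1$ and $c_1>0$ such that, for every $N\ge1$, every segment with $|R|\ge K_1N$ and uniform bits in $R$,
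$$|\mathbb Ee^{\mathrm i\xi S_R}|=O(|\xi|^{-c_1})\qquad\text{for }1\le|\xi|\le8^N.\tag{6}$$

To prove this, condition on the middle feature $x_i$ of $R$. Reveal the words on both sides, moving outward, until the forward and backward scales are first at most $r=|\xi|^{-2/5}$. Then $\pi_i=\pi^\circ+rP$ and $z_i=z^\circ+rZ$, where $P,Z\in[0,1]$ are independent. A second-order expansion of (4) gives
$$e^{\mathrm i\xi S_R}=\omega_1\omega_2e^{\mathrm i\lambda PZ}+O(|\xi|r^3),\qquad \rho|\xi|^{1/5}\le|\lambda|\le|\xi|^{1/5}.$$
Here $\omega_1$ and $\omega_2$ have modulus 1 and depend only on the left and right bits, respectively. The error is $O(|\xi|^{-1/5})$. We may assume $|\lambda|\ge1$, since otherwise $|\xi|=O(1)$. A large $K_1$ ensures the length condition in the following uses of Lemma 2.

Apply Lemma 2 to $q_0=q(\eta,1/2)$ independent copies of $P$. It gives $Q(P)^{q_0}=O(|\lambda|^{-1/2})$. Thus $Q(P)=O(|\lambda|^{-\nu})$ with $\nu=1/(2q_0)$.

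Next let $q=q(\eta,\nu/2)$. For independent copies of $Z$, put
$$W=Z_1+\dots+Z_q-Z_{q+1}-\dots-Z_{2q}.$$
Lemma 2 gives $Q(W)=O(|\lambda|^{-1+\nu/2})$. By Jensen's inequality and the double large sieve,
$$|\mathbb E\,\omega_1\omega_2e^{\mathrm i\lambda PZ}|^{2q}\le\mathbb E_{\rm left}\big|\mathbb E_{\rm right}\,\omega_2e^{\mathrm i\lambda PZ}\big|^{2q}=\mathbb E\,\omega^*e^{\mathrm i\lambda PW}=O(|\lambda|^{-\nu/4}).$$
Here $\omega^*$ is the corresponding product of copies of $\omega_2$ and their conjugates. Averaging over the conditioning proves (6).

*Step 3: groups of segments.* Let $m=\lceil3/c_1\rceil$. A *group of order $N$* consists of $m$ disjoint segments with lengths in $[K_1N,2K_1N]$. Let $Y$ be the sum of their functions $S_R$. Its characteristic function is $O(\min\{1,|\xi|^{-3}\})$ for $|\xi|\le8^N$. For large $N$ this has two consequences.

(i) An interval of length $h\ge8^{-N}$ has probability $O(h)$. This is immediate from Esseen's inequality.

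(ii) There is an interval of length $N^{-2}$ in which every point is within $2^{-N}$ of a value of $Y$.

For (ii), add to $Y$ independent noise with the Fejér density $(1-\cos(8^Ny))/(\pi8^Ny^2)$, whose Fourier transform is supported on $[-8^N,8^N]$. By Fourier inversion, the resulting density $p$ satisfies $|p'|=O(1)$. Since $|Y|=O(N)$, we have $\max p=\Omega(1/N)$. So $p=\Omega(1/N)$ throughout an interval of length $N^{-2}$. At distance more than $2^{-N}$ from all values of $Y$, however, $p\le4^N/8^N$. This proves (ii).

*Step 4: the blocks.* Let $h=\lfloor\varepsilon N\rfloor$ for a small constant $\varepsilon>0$. Let $L$ be the least multiple of $h$ that is at least $K_1N$. The blocks are disjoint segments of length $L$, with functions $S_R$ and all words admissible. Put $\delta=3bL2^{-N}$. Then (C1) holds for $a\ge2K_1$, and (C2) follows from (i).

For (C3), each side of the partition has more than $\gamma L$ variables, where $\gamma=1/(40mK_1)$. Cut the block into pieces of length $h$. Call a piece *rich* for a side if that side has at least $\gamma h$ variables in it. Each side has a rich piece, and each piece is rich for some side. So some $U$-rich piece and some $V$-rich piece are equal or adjacent.

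Let $t=\lfloor\gamma h/(2G)\rfloor$. In the union of these pieces, let $i$ be the first position by which one side has $Gt$ variables. The other side has at least $Gt$ variables after $i$. We can therefore select $t$ sparse positions of the first side strictly before $i$, and $t$ sparse positions of the other side after $i$.

Fix the unselected bits. By Lemma 1, the $2^t$ values of $\pi_i$ are at mutual distance at least $\rho^{2h}/(2D)$, and so are the $2^t$ values of $z_i$. Color a word by its unselected bits and by $\operatorname{rank}(\pi_i)-\operatorname{rank}(z_i)$. By (4) and $\psi''\ge\rho$, distinct words of the same color have mixed difference at least
$$\rho\big(\rho^{2h}/(2D)\big)^2\ge6\delta,$$
provided $\varepsilon$ is small. There are at most $2^{L-t+1}$ colors, so (C3) holds for a constant $a$. Let $M$ be given by Lemma 4.

*Step 5: the threshold.* Put $N'=\lceil4\log_2N\rceil$. Form a segment $R_0$ containing $(N')^3$ groups of order $N'$. Separate their segments by gaps of length $O(\log N)$, so that the error in (5) is at most $N^{-4}$.

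Adding the intervals from (ii) shows that the values of $S_{R_0}$ come within $N^{-2}/2$ of every point of some interval of length $3b$. Add one group of order $N$, and call these segments together with $R_0$ the *controls*. By (ii) again, the control sum $Y$ comes within $2^{-N}$ of every point of an interval $I$ of length $3b$.

Place the $M$ blocks and the controls at the start of the feature sequence. Follow each by a gap of length $O(N)$, so that the error in (5) is at most $2^{-N}$. This occupies $n_0=O(N)$ positions. Take $N=\lceil5ck\rceil$, with $c$ so small that $N\le k$ and $k\ge9bn_0+2$. The reach assumption implies $n\ge2k/(3b)>n_0$.

Let $\tau$ be given by Lemma 4. For an assignment $y$ to the last $n-n_0$ features, put $\Gamma(y)=g(0^{n_0}y)$. This function takes a value at least $k-3bn_0$ and a value at most $-k+3bn_0$. It changes by at most $3b$ per flip. Both $\tau$ and the points of $I$ have magnitude at most $3bn_0+1$. Hence some $y$ satisfies $-\tau-\Gamma(y)\in I$.

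Fix this $y$. Fix the controls so that $|Y+\tau+\Gamma(y)|\le2^{-N}$, and set the gaps to zero. By (5),
$$|g-(S-\tau)|\le2\cdot2^{-N}\le\delta-2^{-k}.$$
Lemma 4 now gives size at least $2^{N/5}\ge2^{ck}$.

For a DNNF whose negation is $k$-faithful, apply the same argument to $-g$. The only change is in Step 4, where we color by the sum of the two ranks. □

**Proof of Corollary 1.** Divide the features into consecutive triples, ignoring at most two at the end. Condition on the features before a triple $(x_{i-1},x_i,x_{i+1})$. Apply (4) to the first $i+1$ features, and use Lemma 1(b). The log-ratio of the two class-conditional distributions of the triple has mixed difference at least $\rho(2b/D)^2$ in $x_{i-1}$ and $x_{i+1}$.

Some outcome therefore has a log-ratio of magnitude $\Omega(1)$. Every outcome has probability at least $\eta^3$ under both distributions, so their total variation distance is $\Omega(1)$. By Pinsker's inequality and the chain rule, both Kullback–Leibler divergences between the full class-conditional distributions are $\Omega(n)$.

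The log-likelihood ratio thus attains both a positive and a negative value of magnitude $\Omega(n)$. The prior and threshold shift it by at most $2b$, so the reach is $\Omega(n)$. Apply Theorem 2. □

**Proof of Theorem 3.** Round all stored numbers to multiples of $\gamma=2^{-k}/n^2$.

For chains attached to the class, read each chain from its last feature to its first. Store the current backward message and the sum over completed chains. Steps are 1-Lipschitz, so the total error is at most $n\gamma/2$.

For a hidden Markov classifier, read the features in order. Store the forward message, the previous feature, and the running log-likelihood ratio. Each increment of that ratio is 1-Lipschitz in the forward message, so the total error is less than $n^2\gamma$.

In both cases the error is less than $2^{-k}$, and each level has $O(n/\gamma^2)$ states. □
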